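# Null cone topology for maximum likelihood estimation in group models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the null cone of a self-adjoint reductive group, real or complex, determines which vectors are polystable. Its section by the hyperplane $\langle y,\cdot\rangle=1$ is a homotopy sphere if $y$ is polystable, and is contractible otherwise. This extends a null cone criterion for existence of the maximum likelihood estimate from log-linear models to self-adjoint Gaussian group models. Examples and an exponential lower bound show the limits of such criteria.

## 1. Introduction

Invariant theory gives a common language for likelihood inference in log-linear models and Gaussian group models. Améndola, Kohn, Reichenbach and Seigal showed that, in both families, the maximum likelihood estimate (MLE) exists when a certain vector is polystable [AKRS21a, AKRS21b]. The weaker notion of semistability is often easier to handle, since the vectors that fail it form a closed cone, the null cone.

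For log-linear models, they give two criteria for MLE existence that use null cones alone. The first tests the data against a family of null cones [AKRS21b, Proposition 4.4]. The second uses one null cone: the MLE exists if and only if its irreducible components meet only at the origin [AKRS21b, Proposition 4.5]. Both rely on the polyhedral geometry of a torus action.

We ask how far these criteria can be taken. For a general group it is not clear that the null cone contains the required information. It does not determine the group, its orbits, or its invariants, and its definition concerns only the vectors that are not semistable. We find that, for groups that are reductive and self-adjoint for a fixed inner product, it nevertheless determines polystability. The information lies in the topology of its hyperplane sections. As a consequence, two self-adjoint Gaussian group models that have unbounded likelihood on the same samples of a given size also have an MLE on the same samples of that size.

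Sections 2 and 3 contain background. Our main result, in Section 4, computes the homotopy type of every section of the null cone by a hyperplane that misses the origin (Theorem 4.1). Theorem 4.4 is its statistical form. We then show that the null cone does not determine uniqueness of the MLE (Example 4.6), and that the linear version of the second criterion holds for all complex reductive groups precisely up to dimension four (Theorem 4.9). Section 5 concerns the first criterion. For the $k\times k$ independence model, we prove that writing the Zariski closure of the data without an MLE as a signed sum of null cones of complex reductive groups takes total weight exponential in $k$ (Theorem 5.2). Section 6 compares our results with earlier work.

## 2. Maximum likelihood estimation

We recall the two families of models.

Let $A\in\mathbb Z^{d\times m}$ have columns $a_1,\dots,a_m$, and assume that the all-ones vector $\mathbf 1$ is in its row span. The *log-linear model* $\mathcal M_A$ consists of the positive distributions $p$ in the simplex $\Delta_{m-1}$ with $\log p\in\operatorname{rowspan}(A)$. The data is a vector of counts $u$ with sum $n>0$, and we write $\bar u=u/n$. An MLE maximizes $\sum_j u_j\log p_j$ over $\mathcal M_A$. There is at most one.

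Let $H\subseteq \mathrm{GL}_m(\mathbb R)$ be a Zariski closed subgroup that is closed under transposition and under non-zero scalar multiples. The *self-adjoint Gaussian group model* $\mathcal M_H$ consists of the centered Gaussians with concentration matrix $h^{\mathsf T}h$ for some $h\in H$. The data is a matrix $Y\in\mathbb R^{m\times n}$ of $n$ samples. An MLE maximizes
$$\log\det\Psi-\tfrac1n\operatorname{tr}(Y^{\mathsf T}\Psi Y)$$
over $\Psi\in\mathcal M_H$. This function may be unbounded, and it may have many maximizers.

## 3. Invariant theory

### 3.1. Stability

Let $V$ be a finite-dimensional Euclidean space. We call a closed subgroup $G\subseteq\mathrm{GL}(V)$ *self-adjoint reductive* if $G=K\exp(\mathfrak p)$, where $K=G\cap \mathrm O(V)$ and $\mathfrak p$ is the space of symmetric elements of the Lie algebra of $G$. Zariski closed subgroups that are closed under transposition are examples. So is the image of a complex reductive group in a rational representation. There we use the real part of a Hermitian product that is invariant under a maximal compact subgroup.

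The *null cone* is
$$\mathcal N=\{v\in V: 0\in\overline{G\cdot v}\},$$
and vectors outside it are *semistable*. A non-zero vector is *polystable* if its orbit is closed, and *stable* if in addition its stabilizer is finite. We use the following form of the Kempf–Ness and Hilbert–Mumford theorems; see also [KN79, RS90].

**Theorem 3.1** ([BL17, Theorem 1.1]). *Let $G$ be self-adjoint reductive.*

(a) *An orbit is closed if and only if it contains a vector of minimal norm.*

(b) *Every orbit closure contains exactly one closed orbit.*

(c) *The null cone is closed, and $v\in\mathcal N$ if and only if $e^{-tX}v\to0$ as $t\to\infty$ for some $X\in\mathfrak p$.*

### 3.2. Convexity

Set
$$\mathcal P=\exp(\mathfrak p)=\{g^{\mathsf T}g:g\in G\}.$$
This is a complete, totally geodesic submanifold of the cone of positive definite operators with its invariant metric. It is diffeomorphic to $\mathfrak p$, and it is closed under real powers. Its geodesics are the curves $t\mapsto g^{\mathsf T}e^{tX}g$ with $g\in G$ and $X\in\mathfrak p$. Two points are joined by a unique geodesic, which depends continuously on them.

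For $v\in V$, define
$$f_v(\Psi)=\langle v,\Psi v\rangle,\qquad\text{so that}\qquad f_v(g^{\mathsf T}g)=\|g\cdot v\|^2 .$$
Along a geodesic, $f_v(\Psi)$ and $f_v(\Psi^{-1})$ are non-negative combinations of exponentials. Hence both are convex functions on $\mathcal P$.

We write $\mathcal P_v$ for the set of minimizers of $f_v$. By Theorem 3.1(a), a non-zero $v$ is polystable exactly when $\mathcal P_v\neq\emptyset$.

### 3.3. The null cone

For $\Psi\in\mathcal P$, let $E(\Psi)$ be the sum of the eigenspaces of $\Psi$ with eigenvalue greater than one. By Theorem 3.1(c),
$$\mathcal N=\bigcup_{\Psi\in\mathcal P}E(\Psi).\tag{1}$$

**Lemma 3.2.** *For $y\in V$, the set $\{v\in\mathcal N:\langle y,v\rangle>0\}$ is a retract of an open neighborhood in $V$.*

*Proof.* A vector lies in $\mathcal N$ if and only if, for some $X\in\mathfrak p$, it is a sum of at most $\dim V$ eigenvectors of $X$ with positive eigenvalues. So $\mathcal N$ is semialgebraic. The set in the statement is therefore locally closed and semialgebraic, hence locally compact and locally contractible [BCR98, Section 9.3]. Every such subset of a Euclidean space is a neighborhood retract [Dol72, Section IV.8]. ∎

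## 4. Main Results

We first describe the hyperplane sections of the null cone and relate them to the MLE. We then examine the limits of this description.

### 4.1. Sections of the null cone

For non-zero $y\in V$, let
$$\mathcal N_y=\{v\in\mathcal N:\langle y,v\rangle=1\}.$$
We write $\simeq$ for homotopy equivalence. The sphere $S^{-1}$ is the empty set, which is not contractible.

**Theorem 4.1.** *Let $G\subseteq \mathrm{GL}(V)$ be self-adjoint reductive and let $y\neq0$. Then*
$$\mathcal N_y\;\simeq\;\mathcal P\setminus\mathcal P_y .$$
*Moreover,*
$$\begin{array}{llcl}
(a)& y\text{ polystable}&\Leftrightarrow&\mathcal N_y\text{ is homotopy equivalent to a sphere},\\
(b)& y\text{ not polystable}&\Leftrightarrow&\mathcal N_y\text{ is contractible}.
\end{array}$$
*In case (a) the sphere is $S^{r-1}$, where $r=\dim\mathcal P-\dim\mathcal P_y$.*

*Proof.* We rescale so that $\|y\|=1$, and compare both spaces with
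$$W=\{\Psi\in\mathcal P:f_y(\Psi)>1\}.$$

*Step 1: $W\simeq\mathcal P\setminus\mathcal P_y$.* Since $f_y(I)=1$, we have $W\subseteq\mathcal P\setminus\mathcal P_y$. The critical points of a convex function are its minimizers. So the unit vector field $\nu=\nabla f_y/\|\nabla f_y\|$ is defined on $\mathcal P\setminus\mathcal P_y$. Along an integral curve $\gamma$,
$$(f_y\circ\gamma)'=\|\nabla f_y\|>0,\qquad (f_y\circ\gamma)''=\operatorname{Hess}f_y(\nu,\nu)\ge0 .$$
As $\gamma$ has unit speed and $f_y$ increases along it, $\gamma$ stays in a compact subset of $\mathcal P\setminus\mathcal P_y$ on bounded forward time intervals. Hence it exists for all positive times, and $f_y\circ\gamma$ increases strictly to infinity. The first time $t\ge0$ with $f_y(\gamma(t))\ge2$ is thus a continuous function of $\gamma(0)$. Flowing for this time deformation retracts both $W$ and $\mathcal P\setminus\mathcal P_y$ onto $\{f_y\ge2\}$.

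*Step 2: maps between $W$ and $\mathcal N_y$.* For a symmetric operator $B$, let $B_+$ be obtained by replacing its negative eigenvalues by zero. This is continuous in $B$. For $\Psi\in W$ we have
$$\langle y,(\Psi-I)_+y\rangle\ge f_y(\Psi)-1>0,$$
and we set
$$\alpha(\Psi)=\frac{(\Psi-I)_+\,y}{\langle y,(\Psi-I)_+\,y\rangle}\in E(\Psi).$$
By (1), this defines a continuous map $\alpha:W\to\mathcal N_y$.

For the other direction, let $\mathcal N^+=\{v\in\mathcal N:\langle y,v\rangle>0\}$. Lemma 3.2 gives an open set $O\supseteq\mathcal N^+$ and a retraction $\rho:O\to\mathcal N^+$. For $v\in\mathcal N_y$, put
$$\delta(v)=\min\{1,\operatorname{dist}(v,V\setminus O)\},\qquad C_v=\{\Psi\in\mathcal P:f_v(\Psi^{-1})<\delta(v)^2\}.$$
Each $C_v$ is convex, and it is non-empty because $v\in\mathcal N$. The condition $\Psi\in C_v$ is open in $(v,\Psi)$. By Lemma A.1 there is a continuous map $\beta:\mathcal N_y\to\mathcal P$ with $\beta(v)\in C_v$.

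The Cauchy–Schwarz inequality gives $1=\langle y,v\rangle^2\le f_y(\Psi)\,f_v(\Psi^{-1})$. Therefore
$$\{\Psi\in\mathcal P:f_v(\Psi^{-1})<1\}\subseteq W\qquad\text{for every }v\in\mathcal N_y.\tag{2}$$
In particular, $\beta$ takes values in $W$.

*Step 3: $\beta\circ\alpha$ is homotopic to the identity of $W$.* Let $\Psi\in W$ and $v=\alpha(\Psi)$. Since $v$ is a non-zero vector of $E(\Psi)$, the function $t\mapsto f_v(\Psi^{-t})$ decreases strictly to zero. Let $T(\Psi)$ be the least $t\ge1$ at which it is at most $1/2$. Then $T$ is continuous.

The convex function $t\mapsto f_y(\Psi^t)$ equals one at $t=0$ and exceeds one at $t=1$. So the path $\Psi^t$, for $1\le t\le T(\Psi)$, lies in $W$. Its endpoint and $\beta(v)$ both belong to the convex set on the left of (2). The geodesic between them therefore also lies in $W$. Following these two paths gives the homotopy.

*Step 4: $\alpha\circ\beta$ is homotopic to the identity of $\mathcal N_y$.* Let $v\in\mathcal N_y$ and $\Psi=\beta(v)$, and set
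$$v'=(I-\Psi^{-1/2})_+\,v\in E(\Psi).$$
This depends continuously on $v$. If $v_\lambda$ are the components of $v$ in the eigenspaces of $\Psi$, then
$$\|v-v'\|^2=\sum_\lambda\min\{1,\lambda^{-1}\}\,\|v_\lambda\|^2\le f_v(\Psi^{-1})<\delta(v)^2 .$$
Hence $\langle y,v'\rangle>0$, so $v'\in\mathcal N^+$, and the segment from $v$ to $v'$ lies in $O$. Its image under $\rho$ is a path from $v$ to $v'$ in $\mathcal N^+$.

We continue along the segment from $v'$ to $\alpha(\Psi)$. It lies in the convex set $\{w\in E(\Psi):\langle y,w\rangle>0\}\subseteq\mathcal N^+$. Dividing each point $w$ of the combined path by $\langle y,w\rangle$ gives the homotopy in $\mathcal N_y$. This proves $\mathcal N_y\simeq W\simeq\mathcal P\setminus\mathcal P_y$.

*Step 5: the two cases.* If $y$ is not polystable, then $\mathcal P\setminus\mathcal P_y=\mathcal P$ is contractible.

Otherwise, let $z=g\cdot y$ have minimal norm in the orbit. The diffeomorphism $\Phi\mapsto g^{\mathsf T}\Phi g$ of $\mathcal P$ maps $\mathcal P_z$ onto $\mathcal P_y$. Minimality gives $\langle z,Xz\rangle=0$ for all $X\in\mathfrak p$, and so
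$$f_z(e^X)-f_z(I)=\langle z,(e^X-I-X)z\rangle .$$
Since $e^\lambda-1-\lambda>0$ for $\lambda\ne0$, this vanishes exactly when $Xz=0$. Thus $\mathcal P_z=\exp(\mathfrak p_z)$, where $\mathfrak p_z=\{X\in\mathfrak p:Xz=0\}$. The complement $\mathfrak p\setminus\mathfrak p_z$ is homotopy equivalent to $S^{r-1}$. No sphere is contractible, so both equivalences follow. ∎

Over the complex numbers, the result can be stated without an inner product.

**Corollary 4.2.** *Let $V$ be a rational representation of a complex reductive group $G$, and let $\xi\in V^*$ be non-zero. If $G\cdot\xi$ is closed, then*
$$\mathcal N\cap\{\xi=1\}\simeq S^{r-1},\qquad r=\dim_{\mathbb C}G\cdot\xi .$$
*Otherwise $\mathcal N\cap\{\xi=1\}$ is contractible.*

*Proof.* Choose a Hermitian product as in Section 3.1, linear in the second argument, and write $\xi=\langle y,\cdot\rangle$. As the image of $G$ is closed under adjoints, the antilinear isomorphism $w\mapsto\langle w,\cdot\rangle$ maps $G\cdot y$ onto $G\cdot\xi$. The map $(v,s)\mapsto(1+is)v$ identifies $(\mathcal N\cap\{\xi=1\})\times\mathbb R$ with $\mathcal N\cap\{\operatorname{Re}\xi=1\}$. Theorem 4.1 applies to the latter set.

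It remains to identify $r$. The Lie algebra of the image of $G$ is $\mathfrak p\oplus i\mathfrak p$. For $z$ as in Step 5 and $X,X'\in\mathfrak p$,
$$\|(X+iX')z\|^2=\|Xz\|^2+\|X'z\|^2+\langle z,i[X,X']z\rangle .$$
The last term vanishes because $i[X,X']\in\mathfrak p$. So the stabilizer of $z$ has Lie algebra $\mathfrak p_z\oplus i\mathfrak p_z$, and the orbit has complex dimension $\dim\mathfrak p-\dim\mathfrak p_z$. ∎

The set $\mathcal N_y$ involves the group only through its null cone. This has the following consequence.

**Corollary 4.3.** *Let $G,G'\subseteq\mathrm{GL}(V)$ be self-adjoint reductive for the same inner product. If they have the same null cone, then they have the same polystable vectors. More generally, suppose $L\in\mathrm{GL}(V)$ maps the null cone of $G$ onto that of $G'$. Then $y$ is polystable for $G'$ if and only if $L^{\mathsf T}y$ is polystable for $G$.*

*Proof.* The map $L$ restricts to a homeomorphism from $\mathcal N_{L^{\mathsf T}y}$ to $\mathcal N'_y$. ∎

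### 4.2. Relating the null cone to the MLE

In both families of Section 2, the space $\mathcal P$ is the model itself, up to scale in the Gaussian case. So a section of the null cone has the homotopy type of the model with its MLEs removed.

**Theorem 4.4.**

(a) *Given counts $u$ for a log-linear model $\mathcal M_A$, consider the simplicial complex*
$$\Sigma_u=\bigl\{J\subseteq[m]:A\bar u\notin\operatorname{conv}\{a_j:j\in J\}\bigr\}.$$
*If the MLE exists, then $\Sigma_u\simeq S^{\dim\mathcal M_A-1}$. Otherwise $\Sigma_u$ is contractible.*

(b) *Given samples $Y\neq0$ for a self-adjoint Gaussian group model $\mathcal M_H$, consider*
$$\Sigma_Y=\{Z\in\mathbb R^{m\times n}:\text{the likelihood given }Z\text{ is unbounded, and }\operatorname{tr}(Y^{\mathsf T}Z)=1\}.$$
*If an MLE given $Y$ exists, then $\Sigma_Y\simeq S^{\dim\mathcal M_H-e-2}$, where $e$ is the dimension of the set of MLEs. Otherwise $\Sigma_Y$ is contractible.*

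*Proof.* (a) Take $V=\mathbb R^m$, $y=\mathbf 1$ and $G=\exp(\mathfrak p)$, where
$$\mathfrak p=\{\operatorname{diag}(x):x\in\operatorname{rowspan}(A),\ \langle u,x\rangle=0\}.$$
Dividing the diagonal of $\Psi$ by its sum is a diffeomorphism $\mathcal P\to\mathcal M_A$. Under it the log-likelihood becomes $-n\log f_{\mathbf 1}(\Psi)$.

The vectors $x$ above are those of the form $x_j=\langle\theta,a_j-A\bar u\rangle$ with $\theta\in\mathbb R^d$. By (1) and separation of convex sets, $v\in\mathcal N$ if and only if $\operatorname{supp}(v)\in\Sigma_u$. The straight-line homotopy from $v$ to $(|v_j|/\sum_i|v_i|)_j$ does not enlarge supports. It therefore deformation retracts $\mathcal N_{\mathbf 1}$ onto $\mathcal N\cap\Delta_{m-1}$, which is the geometric realization of $\Sigma_u$. Now apply Theorem 4.1.

(b) We use the reduction from [AKRS21a]. Let $G=\{h\in H:\det h=\pm1\}$ act on $\mathbb R^{m\times n}$ by left multiplication. Each element of $\mathcal M_H$ is uniquely $s\Psi$ with $s>0$ and $\Psi\in\mathcal P$, and its log-likelihood is $m\log s-sf_Y(\Psi)/n$. For $Y\ne0$, this has a unique maximizer in $s$, with value $-m\log f_Y(\Psi)$ plus a constant. Hence the MLEs correspond to the points of $\mathcal P_Y$, and the samples with unbounded likelihood form the null cone. Thus $\Sigma_Y=\mathcal N_Y$, and Theorem 4.1 applies. ∎

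In particular, in both families the MLE exists if and only if the Euler characteristic of $\Sigma_u$, or of $\Sigma_Y$, differs from one.

**Example 4.5.** For $H=\mathrm{GL}_m(\mathbb R)$, the likelihood is unbounded on the matrices of rank less than $m$. If $Y$ has rank $m$, the MLE is unique and $\Sigma_Y$ is a homotopy sphere of dimension $\binom{m+1}{2}-2$. For $m=n=2$ and $Y=I$, the set $\Sigma_Y$ consists of the singular matrices of trace one. This is a hyperboloid of one sheet, which retracts onto a circle. ◇

### 4.3. What the null cone does not determine

The null cone determines semistability by definition, and polystability by Corollary 4.3. The next example shows that this does not extend to stability.

**Example 4.6.** Identify $\mathbb R^4$ with $\mathbb R^{2\times2}$ and take one sample. Let $H$ act by left multiplication by $\mathrm{GL}_2(\mathbb R)$, and let $H'$ act by left and right multiplication. The second model is the $2\times2$ matrix normal model. In both cases the null cone is the set of singular matrices.

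Take $Y=I$. For $H$ we minimize $\operatorname{tr}(\Psi_1)$ over positive definite matrices of determinant one. The minimizer is unique, and $Y$ is stable. For $H'$ we minimize $\operatorname{tr}(\Psi_1\Psi_2)$ over pairs of such matrices. Every pair with $\Psi_2=\Psi_1^{-1}$ is a minimizer, and $Y$ has infinite stabilizer. So the null cone determines neither stability nor uniqueness of the MLE. ◇

The common inner product in Corollary 4.3 is also necessary.

**Example 4.7.** Let $G=\{\operatorname{diag}(t,t^{-1},1):t>0\}$ act on $\mathbb R^3$. Its null cone is the union of the first two coordinate axes. The map $L(x)=(x_1+x_3,x_2,x_3)$ fixes these axes, so $LGL^{-1}$ has the same null cone. The vector $e_3$ is fixed by $G$. Its orbit under $LGL^{-1}$ is $\{(1-t,0,1):t>0\}$, which is not closed. ◇

### 4.4. The linear criterion

One may hope to replace the topological condition by a linear one, as in [AKRS21b, Proposition 4.5]. For a torus, the components of the null cone are linear spaces. Their intersection is then the *lineality space*
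$$\operatorname{lin}(\mathcal N)=\{w\in V:\mathcal N+\mathbb Rw\subseteq\mathcal N\}.$$
This space makes sense for every group, and we can say exactly what it detects.

**Proposition 4.8.** *For a self-adjoint reductive group, $\operatorname{lin}(\mathcal N)$ is the orthogonal complement of the span of the polystable vectors.*

*Proof.* Let $w\in\operatorname{lin}(\mathcal N)$ and $\langle y,w\rangle\ne0$. Translation by $w/\langle y,w\rangle$ maps the cone $\mathcal N\cap y^\perp$ onto $\mathcal N_y$. So $\mathcal N_y$ is contractible, and $y$ is not polystable.

Conversely, let $U$ be the span of the polystable vectors. Both $U$ and $U^\perp$ are preserved by $G$, so the orthogonal projection $\pi$ onto $U$ is equivariant. Take $v\in\mathcal N$ and $w\in U^\perp$, and let $z$ lie in the closed orbit in $\overline{G\cdot(v+w)}$. Then $z\in U$, and hence
$$z=\pi(z)\in\overline{G\cdot\pi(v)}\subseteq\mathcal N .$$
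The only closed orbit in $\mathcal N$ is $\{0\}$. Thus $z=0$ and $v+w\in\mathcal N$. ∎

For a torus, a non-zero vector is polystable if and only if the weights in its support satisfy a linear relation with positive coefficients [AKRS21b, Theorem 3.4]. Such relations can be added. So if the polystable vectors span, then every vector of full support is polystable. This recovers the criterion of [AKRS21b], in the form
$$\operatorname{lin}(\mathcal N)=\{0\}\quad\Longleftrightarrow\quad\text{the polystable vectors are dense in }V.\tag{3}$$

**Theorem 4.9.** *The equivalence (3) holds for every non-zero rational representation of a complex reductive group of dimension at most four. It fails for some such representation in every dimension at least five.*

The first statement is proved in Appendix B. The second follows from the next example.

**Example 4.10.** Let $\mathrm{GL}_2(\mathbb C)$ act on pairs $(x,Q)$, with $x\in\mathbb C^2$ and $Q$ a symmetric $2\times2$ matrix, by
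$$g\cdot(x,Q)=(gx,\;g^{-\mathsf T}Qg^{-1}).$$
The cubic $F=x^{\mathsf T}Qx$ is invariant.

We first check that $\mathcal N=\{F=0\}$. Pairs with $x=0$ are scaled to zero by the center. If $x\neq0$ and $F=0$, we may assume that $x=e_1$ and $Q_{11}=0$. Then $\operatorname{diag}(s,s^{-2})$ sends the pair to zero as $s\to0$.

For $w\in\operatorname{lin}(\mathcal N)$, the quadric $\partial_wF$ vanishes on the irreducible cubic $\mathcal N$, so it is zero. The five partial derivatives of $F$ are linearly independent. Hence $\operatorname{lin}(\mathcal N)=\{0\}$.

Now suppose that $F\neq0$ and $\det Q\ne0$. We may assume that $x=e_1$ and that $Q$ is diagonal. As $t\to\infty$, the element $\operatorname{diag}(1,t)$ moves $(x,Q)$ towards a pair whose matrix has rank one. This limit is outside the orbit. So a general vector is not polystable, and (3) fails in dimension five. Adding trivial summands preserves both properties. ◇

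The cubic $F$ is Perazzo's classical example of a form with vanishing Hessian that is not a cone. The threshold in Theorem 4.9 matches the theorem of Gordan and Noether that such forms need at least five variables [GN76].

## 5. A lower bound

The criterion in [AKRS21b, Proposition 4.4] describes the count vectors without an MLE as those that lie in all the null cones of a family. One might try to simplify it by using other groups, or by combining the tests with signs. Corollary 4.2 limits what this can achieve for the Zariski closure of these count vectors. We write $\mathbf 1_Z$ for the indicator function of a set $Z$, and $\chi$ for the Euler characteristic.

**Proposition 5.1.** *Let $Z\subseteq\mathbb C^m$ be a non-empty algebraic cone. Suppose that*
$$\mathbf 1_Z=\sum_{i=1}^t c_i\,\mathbf 1_{\mathcal N_i},\tag{4}$$
*where $c_i\in\mathbb R$ and each $\mathcal N_i$ is the null cone of a rational representation of a complex reductive group on $\mathbb C^m$. Then, for every non-zero linear form $\xi$,*
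$$\sum_i|c_i|\;\ge\;\bigl|\chi(Z\cap\{\xi=1\})-1\bigr| .$$

*Proof.* Evaluating (4) at the origin gives $\sum_ic_i=1$. The Euler characteristic of complex algebraic sets is additive [Ful93, Section 4.5], so
$$\chi(Z\cap\{\xi=1\})-1=\sum_ic_i\bigl(\chi(\mathcal N_i\cap\{\xi=1\})-1\bigr).$$
By Corollary 4.2, each bracket on the right is $0$, $1$ or $-1$. ∎

For the independence model on $k\times k$ tables, the MLE is the product of the empirical marginals when these are positive, and it does not exist otherwise. The Zariski closure of the data without an MLE is therefore
$$Z_k=\{v\in\mathbb C^{k\times k}:v\text{ has a zero row or a zero column}\}.$$
The set $Z_2=\{v_{11}v_{22}=v_{12}v_{21}=0\}$ is the null cone of a two-dimensional torus.

**Theorem 5.2.** *For $k\ge2$, every expression (4) for $Z_k$ satisfies*
$$\sum_i|c_i|\ge\max\{k-1,\;4^{\lfloor k/5\rfloor}\},$$
*and there is one with $\sum_i|c_i|<4^k$. In particular, for $k\ge3$ the set $Z_k$ is not the null cone of any complex reductive group.*

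*Proof.* For a subset $R$ of the $2k$ rows and columns, let $L_R$ be the space of matrices that vanish on them. It is the null cone of the action of $\mathbb C^\times$ that scales $L_R$ and fixes a complement. Inclusion–exclusion gives
$$\mathbf 1_{Z_k}=1-\sum_R(-1)^{|R|}\,\mathbf 1_{L_R}.$$
The term $R=\emptyset$ cancels the constant, and this proves the upper bound.

View a non-empty set of cells $\Gamma$ as a bipartite graph on the rows and columns, and put $\xi=\sum_{(i,j)\in\Gamma}v_{ij}$. The set $L_R\cap\{\xi=1\}$ is empty if $R$ is a vertex cover of $\Gamma$, and is an affine space otherwise. Vertex covers are the complements of independent sets, and the number of vertices is even. Since $\sum_R(-1)^{|R|}=0$, we obtain
$$\chi(Z_k\cap\{\xi=1\})-1=\sum_{R\text{ independent in }\Gamma}(-1)^{|R|}.$$

The right side is multiplicative over disjoint unions of graphs, and it is $-1$ for a single edge. For the off-diagonal cells of an $s\times s$ block, the independent sets are the sets of rows, the sets of columns, and the $s$ pairs $\{\text{row }i,\text{ column }i\}$. The signed count is then $s-1$.

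We apply Proposition 5.1 twice. One block of size $k$ gives the bound $k-1$. Taking $\lfloor k/5\rfloor$ diagonal blocks of size five, and single diagonal cells for the remaining rows and columns, gives $4^{\lfloor k/5\rfloor}$. ∎

## 6. Comparison with earlier work

### 6.1. Special representations

For tori, the dichotomy in Theorem 4.1 is known in combinatorial form. The complex $\Sigma_u$ is the complex of acyclic sets of an oriented matroid, which is a homotopy sphere or contractible according to whether the oriented matroid is totally cyclic [Ede84, ERW02]. Theorem 4.4(a) is the statistical reading of that result.

For a complex hypersurface cone, Dimca and Papadima show that a general affine hyperplane section is a wedge of spheres, counted by the degree of the gradient map [DP03]. For adjoint representations over finite fields, Springer shows that the Fourier transform of the indicator function of the nilpotent cone is supported on the semisimple elements [Spr80]. Corollary 4.2 can be seen as a topological counterpart of this result. Grinberg develops related Fourier transform results for polar representations [Gri98].

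Theorem 4.1 applies to all self-adjoint reductive groups, including real ones, and to all hyperplanes that miss the origin. We know of no earlier statement in this generality. The proof compares the two projections of a relation between vectors and points of $\mathcal P$, an idea that goes back to Dowker [Dow52], and it uses the convexity of Kempf and Ness [KN79].

### 6.2. Recognizing null cones

Schwarz proves that nested complex reductive groups $G\subseteq G'$, with $G'$ connected, have the same invariants if their quotient maps have a common fiber [Sch07, Theorem 2.1]. Without nesting this fails. The actions of $\mathbb C^\times$ on $\mathbb C^2$ with weights $(1,-1)$ and $(2,-1)$ have the same null cone but different invariants. Corollary 4.3 shows that the polystable vectors still agree whenever both groups are self-adjoint for one inner product.

Makam and Wigderson ask which subvarieties are null cones [MW19, Problem 1.2], and they rule out an important family by computing its group of symmetries. Corollary 4.2 gives a necessary condition that needs no knowledge of the symmetries, and Proposition 5.1 makes it quantitative. We leave open which further conditions characterize null cones among the cones whose hyperplane sections are homotopy spheres or contractible.

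## Appendix A. Continuous selections

We include a proof of the standard selection argument used in Theorem 4.1.

**Lemma A.1.** *Let $D\subseteq V$. Let $C_v\subseteq\mathcal P$, for $v\in D$, be non-empty geodesically convex sets such that $\{(v,\Psi):\Psi\in C_v\}$ is open in $D\times\mathcal P$. Then there is a continuous map $\beta:D\to\mathcal P$ with $\beta(v)\in C_v$ for all $v$.*

*Proof.* Choose a countable, locally finite open cover $U_1,U_2,\dots$ of $D$, and points $\Psi_i$ with $\Psi_i\in C_v$ for all $v\in U_i$. Take a subordinate partition of unity $(\phi_i)$, and put $s_i=\phi_i/\max_j\phi_j$. These functions are continuous, and at each point at least one of them equals one.

Set $\beta_0(v)=I$. Let $\beta_i(v)$ be the point a fraction $s_i(v)$ of the way along the geodesic from $\beta_{i-1}(v)$ to $\Psi_i$. The maps $\beta_i$ are continuous, and the sequence is locally eventually constant. So it has a continuous limit $\beta$.

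If $s_i(v)=1$, then $\beta_i(v)=\Psi_i\in C_v$. Each later step either does nothing or moves towards a point of $C_v$. Convexity gives $\beta(v)\in C_v$. ∎

## Appendix B. Representations of dimension at most four

*Proof of the first statement of Theorem 4.9.* By Proposition 4.8, it suffices to show that if the polystable vectors span $V$, then they are dense. Replacing $G$ by the identity component of its image changes neither the null cone nor the polystable vectors. Write $G=T\cdot G'$, with $T$ a central torus and $G'$ semisimple.

The case $G'=\{1\}$ was treated before (3). Otherwise, the classification of faithful representations of semisimple groups of dimension at most four leaves two cases.

*Case 1.* We have $V=U\oplus U'$, where a simple factor of $G'$ acts on $U$ as $\mathrm{SL}(U)$ or $\mathrm{Sp}(U)$ and acts trivially on $U'$. Both summands are preserved by $G$, and the simple factor is transitive on $U\setminus\{0\}$. For $w\ne0$, the point $(0,z)$ is then in the orbit closure of $(w,z)$ but not in its orbit. All polystable vectors lie in $U'$, so they do not span.

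*Case 2.* We have $V=U\oplus U'$, where $U'=V^{G'}$ has dimension at most one, and the action of $G'$ on $U$ is one of the following:

- $\mathrm{SO}_3$ on $\mathbb C^3$, or $\mathrm{SO}_4$ on $\mathbb C^4$;
- $\mathrm{SL}_2$ on $2\times2$ matrices by left multiplication;
- $\mathrm{SL}_2$ on binary cubics.

The invariant ring $\mathbb C[U]^{G'}$ is generated by one form $q$: the quadratic form, the determinant, or the discriminant, respectively. Each non-zero level set of $q$ is a single $G'$-orbit.

The torus $T$ scales $q$ by a character. So the quotient map
$$\pi:V\to\mathbb C\oplus U',\qquad (w,z)\mapsto(q(w),z),$$
is equivariant for a diagonal action of $T$. It sends closed $G'$-invariant subvarieties to closed sets [PV94, Section 4.4]. Hence it sends closed $G$-orbits to closed $T$-orbits.

Suppose that the polystable vectors span $V$. A polystable vector $(w,z)$ with $w\ne0$ has $q(w)\ne0$, since otherwise $(0,z)$ would lie in its orbit closure. Thus each coordinate of $\mathbb C\oplus U'$ is non-zero at some $T$-polystable point. By the torus case, all points of full support are $T$-polystable. If $\pi(v)$ has full support, then $G\cdot v=\pi^{-1}(T\cdot\pi(v))$ is closed. Such vectors $v$ are dense in $V$. ∎
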